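\documentclass[10pt,a4paper]{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amsfonts,amssymb,amsthm}
\usepackage[left=2cm,right=2cm,top=2cm,bottom=2cm]{geometry}

\newtheorem{thm}{THEOREM}[section]
\newtheorem{cor}[thm]{COROLLARY}
\newtheorem{lemma}[thm]{LEMMA}
\newtheorem{definition}[thm]{DEFINITION}
\newtheorem{example}[thm]{EXAMPLE}
\newtheorem{proposition}[thm]{PROPOSITION}
\newtheorem{remark}[thm]{REMARK}

\newcommand{\norm}[1]{\left\lVert#1\right\rVert}
\newcommand{\abs}[1]{\left\lvert#1\right\rvert}
\newcommand{\set}[1]{\left\lbrace#1\right\rbrace}
\newcommand{\scal}[1]{\left\langle#1\right\rangle}
\newcommand{\R}{\mathbb{R}}
\newcommand{\B}{\mathbb{B}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\LL}{\mathbb{L}}
\newcommand{\one}{\mathbf{1}}
\DeclareMathOperator{\dist}{dist}

\begin{document}
\title{Approximately Reachable Directions for Uncontrolled Switched Heat Equations on $\R^d$}
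\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
For finite-dimensional piecewise linear switched systems, Goreac characterized the approximately reachable targets (the initial datum being free) as the zeros of a linear-quadratic value function. We ask how far this description extends. It survives for generators of groups, but not for the heat equation. On $\R^d$ with $d\geq2$, for finitely many modes with bounded intensities and for Baire-generic smooth, time-independent reaction coefficients supported in a ball, \textit{every square-integrable random target is approximately reachable without any control}: it is enough to choose a deterministic initial datum. Yet, if switching can occur, the value function takes every positive value. When the state does not jump, every weak-$*$ continuous functional of the switching signal is even approached uniformly over all signals, although localized initial data may then have to be doubly exponentially large. The condition $d\geq2$ is sharp. On the line, with non-trivial homogeneous Markov switching, no coefficients of this class make every target approximately reachable without control.
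\end{abstract}
\noindent\textbf{\textit{AMS MSC: }} 93B05, 93B03, 60H15, 35K05\\
\textbf{\textit{Keywords: }} Reachability; Approximate terminal controllability; Switched heat equation; Backward uniqueness; Ensemble control

\section{Introduction}
The systems studied here couple a mode $\Gamma_t$, which jumps within a finite set $E$, with a concentration profile $X_t\in\LL^2(\R^d)$. The substance diffuses in the whole space and reacts inside a ball, at rates selected by the mode. If $\tilde q$ denotes the compensated jump measure of $\Gamma$, then
\begin{equation}\label{eq0}
dX_t=\left(\Delta X_t+a_{\Gamma_t}X_t+Bu_t\right)dt+\int_Ec_\theta X_{t-}\,\tilde q(dt,d\theta),\qquad X_0=\phi .
\end{equation}
The coefficients $a_\gamma,c_\theta$ are deterministic functions of the space variable alone, and $\phi$ is deterministic. This is a spatially extended form of the piecewise linear switched systems used in \cite{G} to describe gene networks. Following that paper, a random target is \textit{approximately reachable} at time $T$ if it is an $\LL^2$-limit of terminal states, where both $\phi$ and the control $u$ may vary. The system is \textit{approximately terminal controllable} if all targets are approximately reachable. In \cite{G} the notion serves two purposes. It is what must be added to approximate null-controllability to get approximate controllability. It also provides a test of the model, since an observed outcome should be reachable.

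Terminal controllability goes back to \cite{Peng}. In finite dimension, approximate controllability is studied in \cite{BQT} for Brownian noise (see \cite{LW} for a recent classification) and in \cite{GM}, \cite{GGR} for switched systems. For the latter, \cite{G} introduces the least energy $V(T,\xi)$ of an additive noise with which the target $\xi$ is hit exactly. The target is approximately reachable if and only if $V(T,\xi)=0$ \cite[Proposition 4.1]{G}. The value $V$ is computed by penalizing the control and the terminal constraint, which leads to Riccati equations \cite[Theorem 4.3]{G}. Parabolic equations with random switching appear in \cite{Lawley}. The controllability of stochastic heat equations is usually studied with adapted controls (e.g. \cite{BRT}, \cite{TZ}, and \cite{HL} for a recent negative result), so that the control is as random as the target.

We are interested in what remains when there is \textit{no control}. For a deterministic heat equation, the terminal states are dense by backward uniqueness (cf. \cite{LM}). For (\ref{eq0}), density asks much more. One function $\phi$, chosen before any switch is seen, has to produce a prescribed and unrelated outcome along each trajectory of the mode. This is impossible in finite dimension. The closest earlier results concern controls that do not see a random parameter. They steer the mean \cite{LZ}, or families of parabolic equations with a time-independent parameter \cite{DL}. For real-analytic ensembles of time-invariant linear ordinary differential equations, two parameters already exclude $\LL^2$-controllability \cite{Chen}, whereas our parameter is a whole path. In another direction, continuous functionals of a signal can be approximated by outputs of bilinear systems \cite{Sussmann}, but there the system changes with the functional and the accuracy.

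Our main result (Theorem \ref{ThMain}) states that, if $d\geq2$ and the intensities are bounded, the uncontrolled equation (\ref{eq0}) is approximately terminal controllable for Baire-generic smooth coefficients supported in a ball. The generic set depends neither on $T$ nor on the law of the mode, and $\phi$ can be supported in any open set outside the ball. The same holds for the heat equation with one Brownian or Poisson multiplicative noise. We know of no earlier equation with deterministic, time-independent local coefficients that has this property. For such models, the validation test accepts every outcome. Both the criterion $V=0$ and the penalization of the terminal constraint then give wrong answers, even for targets with finite $V$ (Theorem \ref{ThGap}).

Let us describe the mechanism. A random variable orthogonal to all terminal states generates a tree of backward heat equations, each of which is the source of its parent. The root ends at $0$, so backward uniqueness forces it to vanish, at all times, on the connected region where no reaction occurs. We build coefficients whose support contains many small, weak, isolated balls. None of these balls may radiate, so certain averages of the children have a zero in each of them. A quasi-analyticity argument then shows that the children vanish outside the support too, and the argument repeats down the tree. In dimension one, small balls disconnect the space, and the conclusion is false (Theorem \ref{ThLine}).

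Several ingredients are borrowed. Backward uniqueness in a half-space is taken from \cite{ESS}. That a small non-radiating source must nearly vanish is an idea from scattering theory \cite{BL}, and quasi-analyticity across very weak singularities is the principle behind Borel's monogenic functions \cite{Borel}. We also use the time-dependent Fourier weights of \cite{FT}, the Stone--Weierstrass argument of \cite{Sussmann}, the Gevrey series of \cite{LMR} and a dimension count in the spirit of \cite{Mandache}.

Section \ref{SecPrel} fixes the notation. Section \ref{SecBasic} presents situations in which the initial datum alone cannot reach everything. Section \ref{SecReach} contains the main theorem, its consequences for $V$ and a lower bound on the size of the initial datum. The underlying uniqueness property (Theorem \ref{ThFree}) is stated in Section \ref{SecStruct}. After some perspectives in Section \ref{SecConcl}, the proofs are given in Section \ref{SecProofs}.

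\section{Preliminaries}\label{SecPrel}
\subsection{General Notations}
\begin{itemize}
\item $H$ is the real space $\LL^2(\R^d)$, with norm $\norm{\cdot}$, and $S_t:=e^{t\Delta}$. Bounded functions act on $H$ by multiplication.
\item $\B$ is the closed unit ball of $\R^d$, and $\mathcal A$ is the Fr\'echet space of real $C^\infty$ functions supported in $\B$.
\item The mode $\Gamma$ is a c\`adl\`ag process in $E=\set{1,\dots,m}$ starting from a fixed $\gamma_0$. Its completed natural filtration is $(\mathcal F_t)$ and its jump measure is $q$. We always assume that the compensator is $\hat q(dt,\set{\theta})=\lambda_t(\theta)dt$ with $\lambda$ predictable and \textit{bounded}, and we set $\tilde q:=q-\hat q$. The mode is \textit{homogeneous Markov} if $\lambda_t(\theta)=\lambda(\Gamma_{t-},\theta)$. It is \textit{non-trivial} if it jumps before $T$ with positive probability.
\item $\LL^2_T:=\LL^2(\Omega,\mathcal F_T,\mathbb P;H)$ is the space of targets. $\mathcal U$ is the space of square-integrable predictable $H$-valued processes. $\mathcal Z$ is the space of predictable $H$-valued fields $Z$ such that $\norm{Z}_{\mathcal Z}^2:=\E\int_0^T\int_E\norm{Z_t(\theta)}^2\hat q(dt,d\theta)<\infty$.
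\item $\mathcal S$ is the set of measurable \textit{signals} $\sigma:[0,T]\to[-1,1]^m$, with the weak-$*$ topology of $\LL^\infty$. It is compact and metrized by $\mathsf d(\sigma,\sigma'):=\sup_{t\leq T}\lvert\int_0^t(\sigma-\sigma')\rvert$.
\item A \textit{Gevrey bump} on an open interval $I$ is a function $\chi\in C_c^\infty(I)$ such that $\lvert\chi^{(n)}\rvert\leq C^{n+1}(n!)^{3/2}$ for some $C$ and all $n$. Every interval carries a non-negative, non-zero one.
\end{itemize}

\subsection{Switched Systems. Value Functions}
In (\ref{eq0}) we take $a,c\in\mathcal A^m$. The operator $B$ is bounded on $H$, and its range consists of functions supported in $\B$ (for instance $B=0$ or $B=\one_{\B}$). All solutions are mild solutions. For $\phi\in H$, $u\in\mathcal U$ and $Z\in\mathcal Z$, we write $X^{\phi,u,Z}$ for the solution of (\ref{eq0}) with the extra term $\int_EZ_t(\theta)\tilde q(dt,d\theta)$, and $X^\phi:=X^{\phi,0,0}$.

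\begin{definition}
A target $\xi\in\LL^2_T$ is \textbf{approximately reachable} if it lies in the closure of $\mathcal R:=\{X_T^{\phi,u,0}:\phi\in H,\ u\in\mathcal U\}$. It is so \textbf{without control} if it lies in the closure of $\{X^\phi_T:\phi\in H\}$.
\end{definition}

We write the value functions of \cite{G} in the forward form used in the proof of \cite[Theorem 4.3]{G}, which makes sense for any semigroup. With $\inf\emptyset=\infty$ and $N,M\geq1$,
\begin{align*}
V(T,\xi)&:=\inf\set{\norm{Z}_{\mathcal Z}^2:\ X_T^{\phi,u,Z}=\xi},\\
V^N(T,\xi)&:=\inf\set{\norm{Z}_{\mathcal Z}^2+\tfrac1N\norm{u}^2_{\mathcal U}:\ X_T^{\phi,u,Z}=\xi},\\
V^{N,M}(T,\xi)&:=\inf\set{\norm{Z}_{\mathcal Z}^2+\tfrac1N\norm{u}^2_{\mathcal U}+M\,\E\lVert X_T^{\phi,u,Z}-\xi\rVert^2}.
\end{align*}
Each infimum runs over $(\phi,u,Z)$. In finite dimension, the proof just cited shows that $V^{N,M}\to V^N$ as $M\to\infty$.

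Two further equations correspond to the two classes of examples in \cite{G}. The first is \textit{continuous switching}, which can be written for any signal $\sigma\in\mathcal S$:
\begin{equation}\label{eqSignal}
\partial_tX^{\phi,\sigma}=\Delta X^{\phi,\sigma}+\sum_{i=1}^m\sigma_i(t)a_iX^{\phi,\sigma},\qquad X_0^{\phi,\sigma}=\phi.
\end{equation}
The second has \textit{constant coefficients}:
\begin{equation}\label{eqConst}
dX_t=\Delta X_t\,dt+cX_{t-}\,dR_t,\qquad X_0=\phi.
\end{equation}
Here $c\in\mathcal A$, and $R$ is a real Brownian motion or a compensated Poisson process of positive rate. For (\ref{eqConst}), the space $\LL^2_T$ refers to the filtration of $R$.

\section{Basic Results and Examples}\label{SecBasic}
\subsection{Reversible Dynamics}
Infinite dimension does not in itself alter the picture of \cite{G}. The following observation is a routine extension, recorded for comparison.

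\begin{proposition}\label{PropGroup}
Replace $\Delta$ in (\ref{eq0}) by the generator of a strongly continuous group on $H$. Then $V(T,\xi)$ lies between two positive multiples of $\dist(\xi,\mathcal R)^2$. If the mode is non-trivial, some target is not approximately reachable without control.
\end{proposition}

\subsection{Obstructions for the Heat Equation}
On the line, no choice of coefficients in $\mathcal A$ allows one to dispense with the control.

\begin{thm}\label{ThLine}
Let $d=1$ and $T>0$. Consider either (\ref{eq0}) with any $a,c\in\mathcal A^m$ and a non-trivial homogeneous Markov mode, or (\ref{eqConst}) with any $c\in\mathcal A$. Then the targets that are approximately reachable without control form a subspace of infinite codimension in $\LL^2_T$.
\end{thm}

Exceptional coefficients exist in every dimension. In (\ref{eqConst}) one has $\E X_t=S_t\phi$. If $k\in\LL^2(0,T;H)$ and $v(t):=S_{T-t}k(t)$, It\^o's isometry therefore gives
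\begin{equation}\label{firstchaos}
\E\scal{X_T,\int_0^Tk(t)\,dR_t}=\E[R_1^2]\scal{\phi,\int_0^TS_t\,c\,v(t)\,dt}.
\end{equation}

\begin{example}\label{ExDense}
Let $b(x):=e^{-1/(1-\abs{x}^2)}$ inside $\B$ and $b:=0$ elsewhere. Let $c:=Pb$, where $P$ is a non-zero polynomial. Such functions are dense in $\mathcal A$. Given $T$, choose $0<\epsilon<1/(4T)$ and set
\[\psi:=bP^3(1-\abs{x}^2)^4e^{-\epsilon\abs{x}^2}.\]
Then $\psi=ce_1$ and $\Delta\psi=ce_2$, where $e_1,e_2$ are polynomials times $e^{-\epsilon\abs{x}^2}$ and thus belong to $S_TH$. For a non-zero $\chi\in C_c^\infty(0,T)$, the function $v:=\chi'e_1+\chi e_2$ satisfies $S_tcv(t)=\frac{d}{dt}\left(\chi(t)S_t\psi\right)$. Hence $v\neq0$, and the right-hand side of (\ref{firstchaos}) vanishes for all $\phi$. For these coefficients, (\ref{eqConst}) is not approximately terminal controllable at any time.
\end{example}

\section{Approximately Reachable Data}\label{SecReach}
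\subsection{Reachability Without Control}
\begin{thm}\label{ThMain}
Let $d\geq2$. There are dense $G_\delta$ sets $\mathcal G_m\subset\mathcal A^m$, $m\geq1$, such that the following holds for every $T>0$ and every non-empty open set $D\subset\R^d\setminus\B$.
\begin{itemize}
\item[1.] Let $a\in\mathcal G_m$. For every continuous $F:\mathcal S\to H$ and every $\varepsilon>0$, there is $\phi\in C_c^\infty(D)$ such that
\[\sup_{\sigma\in\mathcal S}\lVert X_T^{\phi,\sigma}-F(\sigma)\rVert\leq\varepsilon.\]
\item[2.] Let $(a,c)\in\mathcal G_{2m}$, or let $a\in\mathcal G_m$ and $c=0$. For every mode process with bounded intensities, the set $\{X_T^\phi:\phi\in C_c^\infty(D)\}$ is dense in $\LL^2_T$.
\item[3.] Let $c\in\mathcal G_1$. The terminal states of (\ref{eqConst}) with $\phi\in C_c^\infty(D)$ are dense in $\LL^2_T$.
\end{itemize}
\end{thm}

\begin{remark}
The class of targets in assertion 1 is the largest possible, because $\sigma\mapsto X_T^{\phi,\sigma}$ is continuous. By Theorem \ref{ThLine}, the condition $d\geq2$ cannot be removed. By Example \ref{ExDense}, the set in assertion 3 cannot be taken open. Since $\mathcal G_m$ is dense, the coefficients can be arbitrarily small in any $C^k$ norm.
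\end{remark}

\subsection{Failure of the Linear-Quadratic Characterization}
For a smoothing semigroup, one expects $V(T,\xi)=\infty$ for rough targets, reachable or not. One could still hope that the results of \cite{G} hold wherever $V$ is finite. They do not.

\begin{thm}\label{ThGap}
Let $d\geq2$, let $a,c$ be as in assertion 2 of Theorem \ref{ThMain} and let the mode be non-trivial. Let $Z^0\in\mathcal Z$ take its values among the functions vanishing on $\B$, and set $\xi:=X_T^{0,0,Z^0}$. Then $\xi$ is approximately reachable and, for all $N,M\geq1$,
\[V^{N,M}(T,\xi)=0,\qquad V(T,\xi)=V^N(T,\xi)=\norm{Z^0}_{\mathcal Z}^2.\]
In particular, $V(T,\cdot)$ takes every positive value on approximately reachable targets.
\end{thm}

\subsection{The Size of the Initial Datum}
The approximation in assertion 1 of Theorem \ref{ThMain} is necessarily expensive.

\begin{proposition}\label{PropCost}
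Let $a\in\mathcal A^m$ and $T>0$. Let $D$ be bounded and open with $\overline D\cap\B=\emptyset$, and let $e\in H$ be a unit vector. There is $\kappa>0$ such that, for every small $\varepsilon>0$, some function $f:\mathcal S\to[-1,1]$ which is $1$-Lipschitz for $\mathsf d$ has the following property. Every $\phi\in\LL^2(D)$ with $\sup_{\sigma}\lVert X_T^{\phi,\sigma}-f(\sigma)e\rVert\leq\varepsilon$ satisfies
\[\norm{\phi}\geq\exp\left(\exp(\kappa/\varepsilon)\right).\]
\end{proposition}

\section{Structural Representation of the Dual Equation. Elements of Uniqueness}\label{SecStruct}
\subsection{Structure Elements}
The three assertions of Theorem \ref{ThMain} come from one deterministic property. Fix $T>0$ and a family $a=(a_1,\dots,a_m)$ of bounded functions vanishing outside $\B$. Let $w=i_1\dots i_n$ denote a word of length $\abs{w}=n\geq0$ over $\set{1,\dots,m}$. For $0\leq s<T$, set
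\[\mathbb T_n(s):=\set{\mathbf t=(t_1,\dots,t_n):\ s<t_1<\dots<t_n<T},\qquad\mathcal H_s:=\bigoplus_w\LL^2\left(\mathbb T_{\abs{w}}(s);H\right).\]
This is a Hilbert sum, in which the empty word $\emptyset$ contributes a copy of $H$. By the Cauchy--Schwarz inequality,
\begin{equation}\label{L1}
\sum_{\abs{w}=n}\norm{\zeta_w}_{\LL^1}\leq\left(\frac{(mT)^n}{n!}\right)^{1/2}\norm{\zeta}_{\mathcal H_s}.
\end{equation}
The kernels that appear when our equations are solved by Picard iteration define a bounded operator $\Lambda^a_T:H\to\mathcal H_0$,
\[(\Lambda_T^a\phi)_w(\mathbf t):=S_{T-t_n}a_{i_n}S_{t_n-t_{n-1}}\cdots a_{i_1}S_{t_1}\phi,\qquad(\Lambda_T^a\phi)_\emptyset:=S_T\phi.\]
For $\zeta\in\mathcal H_s$ and $s\leq t\leq T$, we set
\begin{equation}\label{Defy}
y^\zeta(t):=S_{T-t}\zeta_\emptyset+\sum_{n\geq1}\sum_{\abs{w}=n}\int_{\mathbb T_n(t)}S_{t_1-t}a_{i_1}S_{t_2-t_1}\cdots a_{i_n}S_{T-t_n}\zeta_w(\mathbf t)\,d\mathbf t.
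\end{equation}
By (\ref{L1}), $\norm{y^\zeta(t)}\leq C\norm{\zeta}_{\mathcal H_s}$, with $C$ independent of $s$ and $t$. The adjoint of $\Lambda^a_T$ is $\zeta\mapsto y^\zeta(0)$.

The \textit{sections} of $\zeta$ are given by $\zeta^{i,r}_w:=\zeta_{iw}(r,\cdot)$. They belong to $\mathcal H_r$ for almost every $r\in(s,T)$, and
\begin{equation}\label{sections}
\norm{\zeta}_{\mathcal H_s}^2=\norm{\zeta_\emptyset}^2+\sum_i\int_s^T\norm{\zeta^{i,r}}^2_{\mathcal H_r}dr.
\end{equation}
Isolating the first letter in (\ref{Defy}), we get
\begin{equation}\label{tree}
y^\zeta(t)=S_{T-t}\zeta_\emptyset+\sum_i\int_t^TS_{r-t}\,a_i\,v_i^\zeta(r)\,dr,\qquad\textnormal{where }v^\zeta_i(r):=y^{\zeta^{i,r}}(r).
\end{equation}
Here $v_i^\zeta\in\LL^2(s,T;H)$ and $y^\zeta\in C([s,T];H)$. This is the tree of backward heat equations mentioned in the introduction.

\subsection{Free Families of Coefficients}
\begin{definition}
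The family $a$ is \textbf{free} if $\Lambda^a_T\left(\LL^2(\R^d\setminus\B)\right)$ is dense in $\mathcal H_0$ for every $T>0$. Equivalently, for every $T>0$, the only $\zeta\in\mathcal H_0$ such that $y^\zeta(0)$ vanishes outside $\B$ is $\zeta=0$.
\end{definition}

\begin{thm}\label{ThFree}
Let $d\geq2$ and $k\geq1$. Every element of $\mathcal A^m$ is a limit, in the $C^k$ norm, of free families of class $C^k$ supported in $\B$.
\end{thm}

\begin{cor}\label{CorGeneric}
Let $d\geq2$. The set
\[\mathcal G_m:=\set{a\in\mathcal A^m:\ \rho a\textnormal{ is free for every integer }\rho\geq1}\]
is a dense $G_\delta$ in $\mathcal A^m$. If $a$ is free, then $\Lambda_T^a\left(C_c^\infty(D)\right)$ is dense in $\mathcal H_0$ for every $T>0$ and every non-empty open $D\subset\R^d\setminus\B$.
\end{cor}

\section{Conclusion and Perspectives}\label{SecConcl}
The description of reachable directions in \cite{G} extends to generators of groups, but not to general semigroups. For generic localized reactions in $\R^d$, $d\geq2$, the deterministic initial datum alone approximately reaches every random target. A validation procedure for such models therefore needs prior information on that datum, such as a bound on its norm.

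Our proof uses backward uniqueness without boundary conditions, which is not available in bounded domains. We do not know whether Theorem \ref{ThMain} has an analogue there when $d\geq2$. We also leave open coefficients with non-compact support on the line, and the question whether free families are typical in a measure-theoretic sense.

\section{Proofs of Results}\label{SecProofs}
We first prove the structural results and then deduce those of Section \ref{SecReach}. The statements of Section \ref{SecBasic} come last. We use the following theorem from \cite{ESS} (see also the introduction of \cite{LS}).

\medskip
\noindent\textbf{(BU)} \textit{Let $\Pi$ be an open half-space of $\R^d$. If $y$ is a bounded smooth solution of $\partial_ty+\Delta y=0$ on $[s,T')\times\Pi$ and $y(s,\cdot)=0$, then $y=0$. No boundary condition is required.}
\medskip

At a complex point $z\in\mathbb C^d$, the heat kernel centred at $x'\in\R^d$ has modulus
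\[(4\pi t)^{-d/2}\exp\left(\frac{\abs{\operatorname{Im}z}^2-\abs{\operatorname{Re}z-x'}^2}{4t}\right).\]
Hence, for $g\in H$ and $t>0$, the function $S_tg$ is entire and
\begin{equation}\label{K1}
\abs{S_tg(z)}\leq C_d\,t^{-d/4}e^{\abs{\operatorname{Im}z}^2/(4t)}\norm{g}.
\end{equation}
If $g$ is supported in a compact set $K\subset\B$, then, uniformly in $t>0$,
\begin{equation}\label{K2}
\abs{S_tg(z)}\leq C_d\dist(\operatorname{Re}z,K)^{-d}\norm{g}\qquad\textnormal{whenever }2\abs{\operatorname{Im}z}<\dist(\operatorname{Re}z,K).
\end{equation}

\begin{lemma}\label{LemBU}
Let $K\subset\B$ be compact, with connected complement $U$. Let $g\in H$, and let $f\in\LL^1(s,T;H)$ take values supported in $K$. Set $y(t):=S_{T-t}g+\int_t^TS_{r-t}f(r)dr$. If $y(s)$ vanishes on a non-empty open subset of $U$, then $y(t)=0$ on $U$ for every $t\in[s,T]$.
\end{lemma}
\begin{proof}
By (\ref{K1}) and (\ref{K2}), $y(t)$ is real-analytic on $U$ for every $t<T$, and $y$ is bounded on $[s,T']\times\set{x_1>2}$ for every $T'<T$. In particular $y(s)=0$ on $U$. Extend $f$ by $0$ before time $s$. Then $y$ solves $\partial_ty+\Delta y=0$ on $(-\infty,T)\times U$, and is therefore smooth there. By (BU), $y(t)=0$ on $\set{x_1>2}$ for $s\leq t<T$. Analyticity extends this to $U$, and continuity in $H$ covers $t=T$.
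\end{proof}

\begin{lemma}\label{LemSample}
Let $W\subset\mathbb C^d$ be open and connected. Let $O\subset W$ be an open ball of $\R^d$, let $L\subset W$ be compact and let $\tau>0$. There exist $\eta>0$ and a finite family $\mathcal B$ of disjoint closed balls of positive radius in $O$ with the following property. If $g$ is holomorphic on $W$, $\abs{g}\leq1$ and $\min_\beta\abs{g}\leq\eta$ for all $\beta\in\mathcal B$, then $\max_L\abs{g}\leq\tau$.
\end{lemma}
\begin{proof}
Let $(p_j)$ be a dense sequence of distinct points of $O$. For each $n$, try $\eta=1/n$ and disjoint balls in $O$ of radius at most $1/n$ centred at $p_1,\dots,p_n$. Suppose that each trial fails, because of some function $g_n$. By Montel's theorem, a subsequence converges locally uniformly on $W$. Its limit vanishes at every $p_j$, hence on $O$, hence on $W$. This contradicts $\max_L\abs{g_n}>\tau$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{ThFree}]
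\underline{Step 0.} (Construction)\\
For a closed ball $\beta\subset\B$ with centre $p$ and radius $r$, set
\[\pi_\beta(x):=\left(r^2-\abs{x-p}^2\right)^{k+1}e^{-\abs{x}^2}\one_\beta(x).\]
This function is of class $C^k$, and $0\leq\pi_\beta\leq1$. Fix $a^*\in\mathcal A^m$ and $\varepsilon>0$. After a slight rescaling, we may assume that $a^*$ is supported in the interior of $\beta_0:=\set{\abs{x}\leq b_0}$ for some $b_0\in(0,1)$. Approximating $a_i^*/\pi_{\beta_0}$ in $C^k(\beta_0)$, we find polynomials $P_i$ such that $\norm{a_i^*-P_i\pi_{\beta_0}}_{C^k}\leq\varepsilon$.

Choose $b_0<b_1<\cdots$ increasing to $1$. Let $\mathbf e:=(1,0,\dots,0)$ and $L:=\set{x\in\R^d:\abs{x-3\mathbf e}\leq1}$. For $l\geq1$, define the following objects.
\begin{itemize}
\item $O_l$ is the open ball with centre $\frac12(b_{l-1}+b_l)\mathbf e$ and radius $r_l:=\frac14(b_l-b_{l-1})$. It lies in $\B\cap\set{b_{l-1}+r_l<x_1<b_l-r_l}$.
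\item $W_l$ is the open $r_l/3$-neighbourhood in $\mathbb C^d$ of the convex hull of $O_l\cup L$. It is convex and contained in $\set{\abs{z}\leq5}$.
\item $\eta_l$ and $\mathcal B_l$ are given by Lemma \ref{LemSample} for $W_l$, $O_l$, $L$ and $\tau=r_l^{d+1}$.
\end{itemize}
On $W_l$ one has $\operatorname{Re}z_1-b_{l-1}>2r_l/3>2\abs{\operatorname{Im}z}$. So (\ref{K2}) gives a constant $C$, depending only on $d$, such that
\begin{equation}\label{K3}
\sup_{t>0}\,\sup_{W_l}\abs{S_tg}\leq Cr_l^{-d}\norm{g}\qquad\textnormal{if }g\textnormal{ is supported in }\B\cap\set{x_1\leq b_{l-1}}.
\end{equation}
Next, pick positive numbers $\delta_l$ decreasing to $0$ such that
\begin{equation}\label{delta}
\delta_l\norm{\pi_\beta}\leq\eta_l\int\pi_\beta\quad\textnormal{for all }\beta\in\mathcal B_l,\qquad\delta_l\sum_{\beta\in\mathcal B_l}\norm{\pi_\beta}_{C^k}\leq2^{-l}\varepsilon,
\end{equation}
and set
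\[a_i:=P_i\pi_{\beta_0}+\sum_{l\geq1,\ l\equiv i\ (\mathrm{mod}\ m)}\delta_l\sum_{\beta\in\mathcal B_l}\pi_\beta,\qquad1\leq i\leq m.\]
Then $a_i$ is of class $C^k$, $\norm{a_i-a_i^*}_{C^k}\leq2\varepsilon$, and
\begin{equation}\label{tail}
\abs{a_i}\leq\delta_l\quad\textnormal{on }\set{x_1>b_{l-1}},\textnormal{ for all }i\textnormal{ and all }l\geq1.
\end{equation}
We call $\beta_0$ and the members of the families $\mathcal B_l$ the \textit{cells}. Their union with $\set{\mathbf e}$ is a compact set $K\subset\B$ which supports $a$. Each cell is at positive distance from the rest of $K$.

The set $U:=\R^d\setminus K$ is connected. Indeed, since $d\geq2$, two points of $U$ can be joined by a path avoiding $\mathbf e$. This path meets finitely many cells, and each of them can be bypassed along a slightly larger concentric sphere.

Fix $T>0$. For $0\leq s<T$, say that $\zeta\in\mathcal H_s$ is \textit{silent} if $y^\zeta(s)=0$ on $L$. We will show that every silent element is $0$, which implies that $a$ is free.

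\medskip\noindent
\underline{Step 1.} (The cells do not radiate)\\
Let $\zeta\in\mathcal H_s$ be silent. By (\ref{tree}) and Lemma \ref{LemBU}, $y^\zeta(t)=0$ on $U$ for all $t\in[s,T]$. Consequently, for every cell $\beta$,
\begin{equation}\label{local}
(\partial_t+\Delta)\left(\one_\beta y^\zeta\right)=-\one_\beta\sum_ja_jv_j^\zeta
\end{equation}
in the sense of distributions on $(s,T)\times\R^d$. Indeed, on a neighbourhood of $\beta$ the factors $\one_\beta$ change nothing, while off $\beta$ both sides vanish.

\medskip\noindent
\underline{Step 2.} (Almost all sections of a silent element are silent)\\
Let $\zeta\in\mathcal H_s$ be silent and fix a letter $i$. For a Gevrey bump $\chi$ on $(s,T)$ and $x_*\in\R$, set
\[h(t,z):=\sum_{n\geq0}\chi^{(n)}(t)\frac{(z_1-x_*)^{2n}}{(2n)!},\qquad g(x):=\int_s^Th(r,x)\,v_i^\zeta(r)(x)\,dr.\]
The function $h$ is smooth, entire in $z$ and compactly supported in time, and it solves $\partial_th=\Delta h$. Since $\one_\beta y^\zeta$ has compact support in space, we may test (\ref{local}) against $h$. If $l\equiv i\pmod m$ and $\beta\in\mathcal B_l$, then on $\beta$ one has $a_i=\delta_l\pi_\beta$ and $a_j=0$ for $j\neq i$. We obtain
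\begin{equation}\label{meanzero}
\int\pi_\beta\,g=0\qquad\textnormal{for all }\beta\in\mathcal B_l,\ l\equiv i\pmod m.
\end{equation}
Now apply (\ref{tree}) to the section $\zeta^{i,r}$. For almost every $r$,
\begin{equation}\label{child}
v_i^\zeta(r)=S_{T-r}\zeta_i(r)+\sum_j\int_r^TS_{r'-r}\,a_j\,v_j^{\zeta^{i,r}}(r')\,dr'.
\end{equation}
By (\ref{sections}), used twice, $\lVert v_j^{\zeta^{i,r}}(r')\rVert$ is integrable in $(r,r')$.

Define $g_l$ like $g$, after replacing the explicit factor $a_j$ in (\ref{child}) by $a_j\one_{\set{x_1\leq b_{l-1}}}$. The functions $v_j^{\zeta^{i,r}}$ are left unchanged. Note that $h$ is bounded for $\abs{z}\leq5$, and that $T-r$ is bounded below on the support of $\chi$. By (\ref{K1}), (\ref{K3}) and (\ref{tail}), the function $g_l$ is holomorphic on $W_l$ and real at real points, and
\begin{equation}\label{gl}
\sup_{W_l}\abs{g_l}\leq C_0r_l^{-d},\qquad\norm{g-g_l}_{\LL^2(\abs{x}\leq5)}\leq C_0\delta_l.
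\end{equation}
The constant $C_0>0$ depends on $a$, $T$, $\zeta$ and $h$, but \textit{not on $l$}.

Let $l\equiv i\pmod m$ and $\beta\in\mathcal B_l$. From (\ref{meanzero}), (\ref{gl}) and (\ref{delta}),
\[\abs{\int\pi_\beta\,g_l}\leq C_0\delta_l\norm{\pi_\beta}\leq C_0\eta_l\int\pi_\beta.\]
The mean value theorem gives $\min_\beta\abs{g_l}\leq C_0\eta_l\leq C_0r_l^{-d}\eta_l$. By the choice of $\eta_l$ and $\mathcal B_l$, applied to $r_l^dg_l/C_0$, we get $\max_L\abs{g_l}\leq C_0r_l$. Letting $l\to\infty$ and using (\ref{gl}), we conclude that $g=0$ almost everywhere on $L$.

By (\ref{child}), (\ref{K1}) and (\ref{K2}), $v_i^\zeta(r)$ is continuous on $L$ for almost every $r$, and $r\mapsto\max_L\lvert v_i^\zeta(r)\rvert$ is locally integrable on $(s,T)$. So $g$ is continuous on $L$ and vanishes at every point of $L$, whatever $\chi$ and $x_*$. Given $x\in L$, choose $x_*=x_1$, so that $h(r,x)=\chi(r)$. Then
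\[\int_s^T\chi(r)\,v_i^\zeta(r)(x)\,dr=0\]
for every Gevrey bump $\chi$. These bumps include approximate identities, so $v_i^\zeta(r)(x)=0$ for almost every $r$. By Fubini's theorem, $v_i^\zeta(r)=0$ on $L$ for almost every $r$. This says that $\zeta^{i,r}$ is silent.

\medskip\noindent
\underline{Step 3.} (Nothing survives inside the cells)\\
Let $\zeta\in\mathcal H_s$ be silent and fix a cell $\beta$. On $\beta$, each $a_j$ coincides with a function $\alpha_j$ defined on all of $\R^d$, which is a polynomial times $e^{-\abs{x}^2}$. Since $\one_\beta y^\zeta\in C([s,T];H)$ solves (\ref{local}), Duhamel's formula gives
\[\one_\beta y^\zeta(s)=S_{T-s}\one_\beta\zeta_\emptyset+\sum_j\int_s^TS_{r-s}\,\alpha_j\,\one_\beta y^{\zeta^{j,r}}(r)\,dr.\]
By Step 2, the same identity holds for almost every section, so it can be iterated. By (\ref{sections}) and the Cauchy--Schwarz inequality, the remainder after $n$ iterations has norm at most $C^{n+1}\left((mT)^n/n!\right)^{1/2}\norm{\zeta}_{\mathcal H_s}$, which tends to $0$. Therefore
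\begin{equation}\label{series}
\one_\beta y^\zeta(s)=S_{T-s}\one_\beta\zeta_\emptyset+\sum_{n\geq1}\sum_{\abs{w}=n}\int_{\mathbb T_n(s)}S_{t_1-s}\alpha_{i_1}S_{t_2-t_1}\cdots\alpha_{i_n}S_{T-t_n}\one_\beta\zeta_w(\mathbf t)\,d\mathbf t.
\end{equation}
The cut-off $\one_\beta$ now appears only at the right end of each product.

Write $\hat f(\nu)$ for the Fourier transform and set $\norm{f}_{(\varrho)}:=\lVert e^{\varrho\abs{\nu}}\hat f\rVert_{\LL^2}$. Since $\abs{\nu}-\abs{\nu}^2\leq1/4$, we have
\[\norm{S_tf}_{(\varrho+t)}\leq e^{t/4}\norm{f}_{(\varrho)}.\]
Since $e^{T\abs{\nu}}\hat\alpha_j$ is integrable, Young's inequality gives $\norm{\alpha_jf}_{(\varrho)}\leq C_1\norm{f}_{(\varrho)}$ for $0\leq\varrho\leq T$. By (\ref{series}) and (\ref{L1}),
\[\norm{\one_\beta y^\zeta(s)}_{(T-s)}\leq Ce^{T/4}\sum_wC_1^{\abs{w}}\norm{\zeta_w}_{\LL^1}<\infty.\]
Thus $\one_\beta y^\zeta(s)$ is real-analytic on $\R^d$. It has compact support, so it vanishes. This holds for every cell. Together with Step 1, it shows that $y^\zeta(s)=0$ for every silent $\zeta\in\mathcal H_s$.

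\medskip\noindent
\underline{Step 4.} (Conclusion)\\
Let $\zeta\in\mathcal H_s$ be silent. By Steps 2 and 3, $y^\zeta(s)=0$ and $v_i^\zeta=0$ for all $i$. Then (\ref{tree}) reads $S_{T-s}\zeta_\emptyset=0$, so that $\zeta_\emptyset=0$. Suppose that, for every starting time, the components of length $n$ of all silent elements vanish. Applying this to the sections, we see that the components of length $n+1$ vanish as well. By induction, $\zeta=0$.
\end{proof}

\begin{proof}[Proof of Corollary \ref{CorGeneric}]
Let $\mathcal H$ be the space $\mathcal H_0$ for the horizon $1$. Rescaling time identifies $\Lambda_T^a\phi$ isometrically with the element $\tilde\Lambda_T^a\phi\in\mathcal H$ whose components are
\[T^{n/2}S_{T(1-t_n)}a_{i_n}\cdots a_{i_1}S_{Tt_1}\phi.\]
For fixed $\phi$, this element depends continuously on $(a,T)\in\LL^\infty(\B)^m\times(0,\infty)$, by dominated convergence.

Let $(k_j)$ be a dense sequence in $\mathcal H$. Let $\mathcal O_{j,n}$ be the set of $a\in\LL^\infty(\B)^m$ such that, for every $T\in[1/n,n]$, some $\phi\in\LL^2(\R^d\setminus\B)$ satisfies $\lVert\tilde\Lambda_T^a\phi-k_j\rVert_{\mathcal H}<1/n$. By compactness of $[1/n,n]$, the set $\mathcal O_{j,n}$ is open in $\LL^\infty(\B)^m$. The intersection of all these sets is the set of free families.

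A free family of class $C^k$ supported in $\B$ is a $C^k$-limit of elements of $\mathcal A^m$ (shrink its support by rescaling, then mollify), and these elements eventually belong to $\mathcal O_{j,n}$. By Theorem \ref{ThFree}, $\mathcal O_{j,n}\cap\mathcal A^m$ is therefore dense in $\mathcal A^m$ for every $C^k$ norm, and hence for the topology of $\mathcal A^m$. By Baire's theorem, the free families form a dense $G_\delta$ in $\mathcal A^m$. Each map $a\mapsto\rho a$ is a homeomorphism, so the same is true of $\mathcal G_m$.

Finally, let $a$ be free and let $\zeta$ be orthogonal to $\Lambda_T^a(C_c^\infty(D))$. Then $y^\zeta(0)=0$ on $D$. By (\ref{tree}) and Lemma \ref{LemBU} with $K=\B$, it vanishes outside $\B$. Hence $\zeta=0$.
\end{proof}

We can now return to reachability.

\begin{proof}[Proof of Theorem \ref{ThMain}]
We use the sets $\mathcal G_m$ of Corollary \ref{CorGeneric}.

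1. For $k\in\mathcal H_0$ and $\sigma\in\mathcal S$, set
\[(Ik)(\sigma):=k_\emptyset+\sum_{n\geq1}\sum_{\abs{w}=n}\int_{\mathbb T_n(0)}\sigma_{i_1}(t_1)\cdots\sigma_{i_n}(t_n)\,k_w(\mathbf t)\,d\mathbf t.\]
Call \textit{monomials} the maps $\sigma\mapsto e\prod_{j=1}^n\int_0^T\sigma_{i_j}f_j\,dt$, where $n\geq0$, $e\in H$ and $f_j\in\LL^2(0,T)$. They are continuous. By the Stone--Weierstrass theorem, they span a dense subspace of $C(\mathcal S;H)$.

Each $k_w$, extended by $0$ to $(0,T)^n$, is an $\LL^1$-limit of finite sums of products $f_1(t_1)\cdots f_n(t_n)e$. So each term of $Ik$ is continuous, and (\ref{L1}) shows that $I:\mathcal H_0\to C(\mathcal S;H)$ is bounded. Splitting $(0,T)^n$ into $n!$ simplices shows that every monomial equals $Ik$ for some $k$ with finitely many non-zero components. Thus $I$ has dense range. Picard iteration in (\ref{eqSignal}) gives $X_T^{\phi,\sigma}=(I\Lambda_T^a\phi)(\sigma)$, and the assertion follows from Corollary \ref{CorGeneric}.

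2 and 3. In each case, the uncontrolled equation has the form
\[dX_t=\Delta X_t\,dt+\sum_{i=1}^\ell\mathbf a_iX_{t-}\,dR^i_t,\qquad\mathbf a\in\mathcal G_\ell,\]
where each $dR^i_t$ is one of $\one_{\set{\Gamma_t=\gamma}}dt$, $\tilde q(dt,\set{\theta})$ and $dR_t$. As the intensities are bounded, there is $C_2$ such that $\E\lVert\int_0^Tf\,dR^i\rVert^2\leq C_2^2\,\E\int_0^T\norm{f}^2dt$ for all $f\in\mathcal U$ and all $i$. The iterated integrals
\[I_w(f):=\int_{\mathbb T_n(0)}f(\mathbf t)\,dR^{i_1}_{t_1}\cdots dR^{i_n}_{t_n}\]
of deterministic kernels (with $I_\emptyset(f):=f$) therefore satisfy $\norm{I_w(f)}_{\LL^2_T}\leq C_2^{\abs{w}}\norm{f}_{\LL^2}$.

Fix an integer $\rho>C_2\sqrt\ell$. By the Cauchy--Schwarz inequality, $I^\rho k:=\sum_w\rho^{-\abs{w}}I_w(k_w)$ defines a bounded operator from $\mathcal H_0$ (built on $\ell$ letters) to $\LL^2_T$. Picard iteration gives
\[X_T=\sum_wI_w\left((\Lambda_T^{\mathbf a}\phi)_w\right)=I^\rho\Lambda_T^{\rho\mathbf a}\phi.\]
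Since $\rho\mathbf a$ is free, the closure of the terminal states with $\phi\in C_c^\infty(D)$ contains every $I_w(f)$. It remains to see that these span a dense subspace of $\LL^2_T$.

For assertion 3, this is the chaos expansion: the iterated integrals of a Brownian motion, or of a compensated Poisson process, span a dense subspace of its square-integrable functionals \cite{Ito}. For assertion 2, consider the random signal $\sigma^\Gamma_\gamma(t):=\one_{\set{\Gamma_t=\gamma}}$. By part 1, the closed span of the iterated integrals contains $F(\sigma^\Gamma)$ for every $F\in C(\mathcal S;H)$. The process $\Gamma$ is right-continuous and almost surely does not jump at $T$, so $\sigma^\Gamma$ generates $\mathcal F_T$ up to null sets. Continuous functions are dense in $\LL^2$ of any Borel probability on the compact metric space $\mathcal S$, which completes the proof.
\end{proof}

\begin{proof}[Proof of Theorem \ref{ThGap}]
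By Theorem \ref{ThMain}, $\xi$ is a limit of terminal states with $u=0$ and $Z=0$. So it is approximately reachable, and $V^{N,M}(T,\xi)=0$. Clearly $V(T,\xi)\leq V^N(T,\xi)\leq\norm{Z^0}^2_{\mathcal Z}$.

Conversely, let $X_T^{\phi,u,Z}=\xi$ and set $X:=X^{\phi,u,Z-Z^0}$, so that $X_T=0$. Fix $t\in[0,T)$ and an event $G\in\mathcal F_t$. The function $\mu(r):=\E[\one_GX_r]$, $t\leq r\leq T$, satisfies
\[\mu(r)=S_{r-t}\mu(t)+\int_t^rS_{r-r'}\,\E\left[\one_G\left(a_{\Gamma_{r'}}X_{r'}+Bu_{r'}\right)\right]dr',\qquad\mu(T)=0.\]
The source is supported in $\B$. Lemma \ref{LemBU}, with time reversed and $K=\B$, gives $\mu(t)=0$ outside $\B$. As $G$ is arbitrary, $X_t=0$ outside $\B$ almost surely, for every $t\in[0,T]$.

Testing the equation for $X$ against $\varphi\in C_c^\infty(\R^d\setminus\B)$ now leaves only
\[\int_0^T\int_E\scal{Z_t(\theta)-Z^0_t(\theta),\varphi}\tilde q(dt,d\theta)=0.\]
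We apply It\^o's isometry to a countable family of such $\varphi$ which is dense in $\LL^2(\R^d\setminus\B)$. It follows that $Z=Z^0$ outside $\B$, almost everywhere for $\mathbb P\otimes\hat q$. Since $Z^0$ vanishes on $\B$, we get $\norm{Z}_{\mathcal Z}\geq\norm{Z^0}_{\mathcal Z}$, as required. For a non-trivial mode, non-zero fields $Z^0$ exist, and scaling them gives the last assertion.
\end{proof}

\begin{proof}[Proof of Proposition \ref{PropCost}]
One has $\langle X_T^{\phi,\sigma},e\rangle=\scal{\phi,y_\sigma}$, where $y_\sigma:=y^\zeta(0)$ for $\zeta_w(\mathbf t):=\sigma_{i_1}(t_1)\cdots\sigma_{i_n}(t_n)e$. These elements $\zeta$ are bounded in $\mathcal H_0$. By (\ref{tree}), (\ref{K1}) and (\ref{K2}), the functions $y_\sigma$ are holomorphic and uniformly bounded on a fixed complex neighbourhood of $\overline D$. Cut $D$ into finitely many small pieces and truncate the Taylor series on each piece. For every $n\geq1$, this yields a subspace of $\LL^2(D)$ of dimension at most $Cn^d$ which is within $C2^{-n}$ of every $y_\sigma$.

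Let $J:=\lfloor T/(2\varepsilon)\rfloor$ and divide $[0,T]$ into $J$ equal intervals. Consider the $2^J$ signals whose first component is constant and equal to $\pm1$ on each interval, the other components being $0$. Their mutual distances are at least $4\varepsilon$. Let $n$ be the largest integer with $Cn^d<2^J$. By linear dependence, there are real numbers $\mu_\sigma$, indexed by these signals, such that
\[\sum\abs{\mu_\sigma}=1,\qquad\Big\lVert\sum\mu_\sigma y_\sigma\Big\rVert_{\LL^2(D)}\leq C2^{-n}.\]
The function $f(\sigma):=2\varepsilon\operatorname{sign}\mu_\sigma$ is $1$-Lipschitz on these signals. For $\varepsilon\leq1/2$, it extends to a $1$-Lipschitz function from $\mathcal S$ to $[-1,1]$. If $\phi$ is as in the statement, then
\[\varepsilon=\sum\mu_\sigma f(\sigma)-\varepsilon\leq\Big\langle\phi,\sum\mu_\sigma y_\sigma\Big\rangle\leq C2^{-n}\norm{\phi}.\]
Since $n$ is at least a constant multiple of $2^{J/d}$ for small $\varepsilon$, the bound follows.
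\end{proof}

We finally turn to Section \ref{SecBasic}.

\begin{proof}[Proof of Proposition \ref{PropGroup}]
Let $A$ be the generator. In the unknowns $e^{-tA}X_t$ and $e^{-tA}(c_\theta X_{t-}+Z_t(\theta))$, the problem $X_T^{\phi,0,Z}=\xi$ is a linear backward stochastic equation with bounded coefficients. It is well posed, by martingale representation and the usual contraction argument. Hence $(\phi,Z)\mapsto X_T^{\phi,0,Z}$ is an isomorphism from $H\times\mathcal Z$ onto $\LL^2_T$, and it induces an equivalent norm on $\LL^2_T$. In that norm, the squared distance from $\xi$ to $\mathcal R$ is exactly $V(T,\xi)$. The uncontrolled terminal states are the image of $H\times\set{0}$. This image is closed, and it is a proper subspace when $\mathcal Z\neq\set{0}$.
\end{proof}

On the line, a localized source can only radiate to the left or to the right, so three sources can always cancel one another.

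\begin{lemma}\label{LemThree}
Let $d=1$, $b\in\mathcal A$ and $A:=\partial_x^2+b$. Let $f_1,f_2,f_3\in H$ be supported in $[-1,1]$. The space of $(u_1,u_2,u_3)\in C_c^\infty(0,T)^3$ such that $\sum_j\int_0^Tu_j(t)e^{tA}f_j\,dt=0$ is infinite-dimensional.
\end{lemma}
\begin{proof}
Let $w_1(z,\cdot)$ and $w_2(z,\cdot)$ solve $w''+bw=zw$, with Cauchy data $(1,0)$ and $(0,1)$ at the origin. We use the Weyl--Titchmarsh expansion theorem \cite[Chapter 9]{CL}. It states that the map $f\mapsto F(z):=\left(\int fw_1(z,\cdot),\int fw_2(z,\cdot)\right)$, defined for compactly supported $f$, extends to an isometry of $H$ into the $\LL^2$ space of a $2\times2$ matrix measure on $\R$, under which $A$ becomes multiplication by $z$.

Let $\mathcal E$ be the ring of entire functions that are real on $\R$ and bounded by $Ce^{C\abs{z}^{1/2}}$ for some $C$. By Gronwall's inequality, $w_1$ and $w_2$ obey such a bound uniformly on $[-1,1]$. So the transforms $F_1,F_2,F_3$ belong to $\mathcal E^2$. As $\mathcal E$ is an integral domain, there are $\mu_1,\mu_2,\mu_3\in\mathcal E$, not all zero, such that $\sum_j\mu_jF_j=0$. By Cauchy's estimates, their Taylor coefficients satisfy $\abs{\mu_{j,n}}\leq C^{n+1}/(2n)!$.

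For a Gevrey bump $\chi$ on $(0,T)$, the series $u_j:=\sum_n(-1)^n\mu_{j,n}\chi^{(n)}$ thus converges in $C_c^\infty(0,T)$, and
\[\int_0^Te^{tz}u_j(t)\,dt=\mu_j(z)\int_0^Te^{tz}\chi(t)\,dt.\]
The transform of $\sum_j\int_0^Tu_j(t)e^{tA}f_j\,dt$ is therefore $\left(\int_0^Te^{tz}\chi(t)dt\right)\sum_j\mu_j(z)F_j(z)=0$. The displayed identity also shows that $\chi\mapsto(u_1,u_2,u_3)$ is injective.
\end{proof}

\begin{proof}[Proof of Theorem \ref{ThLine}]
Consider first (\ref{eq0}) with $u=0$. In mode $\gamma$, the state evolves under the self-adjoint operator
\[A_\gamma:=\partial_x^2+a_\gamma-\sum_{\theta'}\lambda(\gamma,\theta')c_{\theta'}.\]
A jump to $\theta$ multiplies the state by $1+c_\theta$. Choose $\theta$ with $\lambda(\gamma_0,\theta)>0$. Let $\Omega_1$ be the event that there is exactly one jump before $T$ and that it leads to $\theta$. On $\Omega_1$, the jump time $T_1$ has a sub-probability density $p$ which is continuous and positive on $[0,T]$, and
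\[X_T^\phi=e^{(T-T_1)A_\theta}(1+c_\theta)e^{T_1A_{\gamma_0}}\phi.\]
Let $H_1$ be the spectral subspace of $A_\theta$ for a bounded interval, large enough for $H_1$ to contain three independent vectors $e_1,e_2,e_3$. The functions
\[f_j:=(1+c_\theta)A_\theta e_j-A_{\gamma_0}\left((1+c_\theta)e_j\right)\]
belong to $H$ and vanish outside $[-1,1]$. Take $(u_1,u_2,u_3)$ from Lemma \ref{LemThree} for $A=A_{\gamma_0}$, and set
\[\psi:=\sum_ju_je_j,\qquad v:=\psi'+A_\theta\psi,\qquad\zeta:=\one_{\Omega_1}\,p(T_1)^{-1}e^{-(T-T_1)A_\theta}v(T_1).\]
The operator $A_\theta$ is bounded on $H_1$, so $\zeta$ is a bounded element of $\LL^2_T$. Integrating by parts in time, we find that, for every $\phi\in H$,
\[\E\langle X_T^\phi,\zeta\rangle=\scal{\phi,\int_0^Te^{tA_{\gamma_0}}(1+c_\theta)v(t)\,dt}=\Big\langle\phi,\sum_j\int_0^Tu_j(t)e^{tA_{\gamma_0}}f_j\,dt\Big\rangle=0.\]
If $\zeta=0$, then $\psi'=-A_\theta\psi$ in $H_1$ with $\psi(0)=0$, so $\psi=0$ and all the $u_j$ vanish. We have thus found an infinite-dimensional space orthogonal to the terminal states.

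For (\ref{eqConst}), take independent $e_1,e_2,e_3\in H$ with compactly supported Fourier transforms. Apply Lemma \ref{LemThree} with $b=0$ and $f_j:=ce_j$, and set $v:=\sum_ju_je_j$. By (\ref{firstchaos}), the variables $\int_0^TS_{T-t}^{-1}v(t)\,dR_t$ are orthogonal to all terminal states, and they form an infinite-dimensional space.
\end{proof}

\begin{thebibliography}{99}

\bibitem{BRT}
V.~Barbu, A.~R{\u{a}}{\c{s}}canu, and G.~Tessitore.
\newblock Carleman estimates and controllability of linear stochastic heat equations.
\newblock {\em Appl. Math. Optim.}, 47:97--120, 2003.

\bibitem{BL}
E.~Bl{\aa}sten and H.~Liu.
\newblock Scattering by curvatures, radiationless sources, transmission eigenfunctions, and inverse scattering problems.
\newblock {\em SIAM J. Math. Anal.}, 53, 2021.

\bibitem{Borel}
\'E.~Borel.
\newblock {\em Le\c{c}ons sur les fonctions monog\`enes uniformes d'une variable complexe}.
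\newblock Gauthier-Villars, Paris, 1917.

\bibitem{BQT}
R.~Buckdahn, M.~Quincampoix, and G.~Tessitore.
\newblock A characterization of approximately controllable linear stochastic differential equations.
\newblock In {\em Stochastic partial differential equations and applications VII}, pages 53--60. Chapman \& Hall/CRC, 2006.

\bibitem{Chen}
X.~Chen.
\newblock Controllability issues of linear ensemble systems over multi-dimensional parameterization spaces.
\newblock arXiv:2003.04529.

\bibitem{CL}
E.~A. Coddington and N.~Levinson.
\newblock {\em Theory of Ordinary Differential Equations}.
\newblock McGraw-Hill, New York, 1955.

\bibitem{DL}
B.~Danhane and J.~Loh\'eac.
\newblock Ensemble controllability of parabolic type equations.
\newblock {\em Systems \& Control Letters}, 183:105683, 2024.

\bibitem{ESS}
L.~Escauriaza, G.~Seregin, and V.~\v{S}ver\'ak.
\newblock $L_{3,\infty}$-solutions of the Navier--Stokes equations and backward uniqueness.
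\newblock {\em Russian Math. Surveys}, 58(2):211--250, 2003.

\bibitem{FT}
C.~Foias and R.~Temam.
\newblock Gevrey class regularity for the solutions of the Navier--Stokes equations.
\newblock {\em J. Funct. Anal.}, 87:359--369, 1989.

\bibitem{G}
D.~Goreac.
\newblock Approximately reachable directions for piecewise linear switched systems.
\newblock arXiv:1807.02319, 2018.

\bibitem{GGR}
D.~Goreac, A.~C. Grosu, and E.-P. Rotenstein.
\newblock Approximate and approximate null-controllability of a class of piecewise linear Markov switch systems.
\newblock {\em Systems \& Control Letters}, 96:118--123, 2016.

\bibitem{GM}
D.~Goreac and M.~Martinez.
\newblock Algebraic invariance conditions in the study of approximate (null-)controllability of Markov switch processes.
\newblock {\em Math. Control Signals Systems}, 27:551--578, 2015.

\bibitem{HL}
F.~Huang and Z.~Liu.
\newblock A counterexample to single-control null controllability of stochastic heat equations.
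\newblock arXiv:2611.34337, 2026.

\bibitem{Ito}
K.~It\^o.
\newblock Spectral type of the shift transformation of differential processes with stationary increments.
\newblock {\em Trans. Amer. Math. Soc.}, 81:253--263, 1956.

\bibitem{LMR}
B.~Laroche, P.~Martin, and P.~Rouchon.
\newblock Motion planning for the heat equation.
\newblock {\em Internat. J. Robust Nonlinear Control}, 10:629--643, 2000.

\bibitem{Lawley}
S.~D. Lawley, J.~C. Mattingly, and M.~C. Reed.
\newblock Stochastic switching in infinite dimensions with applications to random parabolic PDEs.
\newblock arXiv:1407.2264.

\bibitem{LS}
L.~Li and V.~\v{S}ver\'ak.
\newblock Backward uniqueness for the heat equation in cones.
\newblock arXiv:1011.2796.

\bibitem{LM}
J.-L. Lions and B.~Malgrange.
\newblock Sur l'unicit\'e r\'etrograde dans les probl\`emes mixtes paraboliques.
\newblock {\em Math. Scand.}, 8:277--286, 1960.

\bibitem{LW}
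Q.~L\"u and Y.~Wang.
\newblock A unified Kalman-type classification of controllability for linear stochastic systems.
\newblock arXiv:2610.14975, 2026.

\bibitem{LZ}
Q.~L\"u and E.~Zuazua.
\newblock Averaged controllability for random evolution partial differential equations.
\newblock arXiv:1501.05102.

\bibitem{Mandache}
N.~Mandache.
\newblock Exponential instability in an inverse problem for the Schr\"odinger equation.
\newblock {\em Inverse Problems}, 17:1435--1444, 2001.

\bibitem{Peng}
S.~Peng.
\newblock Backward stochastic differential equation and exact controllability of stochastic control systems.
\newblock {\em Progr. Natur. Sci. (English Ed.)}, 4:274--284, 1994.

\bibitem{Sussmann}
H.~J. Sussmann.
\newblock Semigroup representations, bilinear approximation of input-output maps, and generalized inputs.
\newblock In {\em Mathematical Systems Theory}, volume 131 of {\em Lecture Notes in Econom. and Math. Systems}. Springer, 1976.

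\bibitem{TZ}
S.~Tang and X.~Zhang.
\newblock Null controllability for forward and backward stochastic parabolic equations.
\newblock {\em SIAM J. Control Optim.}, 48:2191--2216, 2009.

\end{thebibliography}
\end{document}
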